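\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title[What does an asymmetric dynamic oligopoly maximize?]{What does an asymmetric dynamic oligopoly maximize?\\ The case of many firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ firms that use Markov strategies to extract a common nonrenewable resource over a finite horizon. The firms have comparable sizes and smooth data with bounded elasticities, but they may differ in utilities, consumption externalities, bequests and discount rates. Under concavity conditions, and one convexity condition if firms discount, we prove that for every horizon a smooth Markov Perfect Nash Equilibrium exists once $N$ is large. It is within $O(1/N)$ of the optimal rule of a fictitious monopoly with recursive utility, built explicitly from the primitives. We also prove a Sonnenschein--Mantel--Debreu theorem for oligopolies without externalities: a smooth extraction rule of the order of the stock is a limit of equilibria with concave value functions if and only if it is nondecreasing in the stock and nonincreasing along its own paths.
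\end{abstract}

\maketitle

\section{Introduction}

Slade \cite{Slade} asked when the outcome of an oligopoly maximizes a single fictitious objective. In continuous time the question has been studied through potential functions, mostly for open loop strategies; see \cite{Dragone}, \cite{Fonseca} and \cite{GuoZhang}. Rinc\'on--Zapatero \cite{RZ} took it to the Markov Perfect Nash Equilibrium (MPNE) of a game of resource extraction. He showed that a symmetric oligopoly acts as a monopoly, provided that the monopoly is given fictitious dynamics as well as a fictitious payoff. With asymmetric firms and a finite horizon, his equivalence requires the bequest functions to satisfy an exact identity. He also assumes that an equilibrium exists.

This leaves three questions about asymmetric oligopolies. Do they have an equilibrium? What do they maximize? And what does equilibrium imply for the total extraction that an observer sees? We answer the first two for industries with many firms, under concavity conditions. We answer the third when the number of firms is unrestricted.

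Theorem \ref{th:main} concerns the first two questions. Its simplest case has no externalities and no discounting. The firms then have different utilities $U_i$ with $1/U_i'$ convex, and unrelated increasing concave bequests, subject to uniform smoothness bounds. For every horizon, a smooth MPNE exists when $N$ is large enough, and it agrees with the optimal rule of one fictitious monopoly up to a relative error $C/N$. The monopoly has fictitious dynamics of the kind found in \cite{RZ}. Its utility, however, is recursive in the sense of \cite{Koopmans} and \cite{Epstein}, instead of additive over time. This is what removes the identity between bequests.

The existence statement is of independent interest. The equilibrium equations form a nonlinear hyperbolic system, and smooth solutions of such systems are in general guaranteed only for a short time. Apart from models with closed form solutions, such as \cite{ClemhoutWan}, the closest global result that we know is due to Bressan and Shen \cite{BressanShen}. It gives discontinuous equilibria when the marginal bequests have small total variation. Jaakkola and Wagener \cite{JW} describe the symmetric equilibria of a stationary game with one stock. Our theorem needs neither small variation nor symmetry, but it needs many firms.

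Theorem \ref{th:SMD} concerns the third question, for oligopolies without externalities. If value functions are concave, total extraction is nondecreasing in the stock and nonincreasing along equilibrium paths. Up to approximation, nothing else is implied. This remains so when all firms have the same utility and the same discount rate, so that only their bequests separate the model from the symmetric one. The statement is patterned on those of Sonnenschein \cite{Sonnenschein}, Mantel \cite{Mantel} and Debreu \cite{Debreu}, and on the version with identical preferences in \cite{KirmanKoch}. Boldrin and Montrucchio \cite{BM} and Dana and Montrucchio \cite{DM} obtain arbitrary policy functions in discrete time, using impatience and payoffs that depend freely on the state. Here flow utility depends only on own extraction. We use impatience only to make value functions concave.

Finally, Theorem \ref{th:exact} shows why an approximation is to be expected. For fixed $N\ge3$, without externalities or discounting, an index of the extraction rates obeys the monopoly equation exactly only for a narrow family of utilities, which we determine.

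Section \ref{s:game} describes the game. Section \ref{s:monopoly} constructs the monopoly, and Section \ref{s:applications} gives applications. Sections \ref{s:SMD} and \ref{s:exact} contain the other two theorems, and Section \ref{s:conclusion} concludes. Appendix \ref{AppA} has the estimates behind Theorem \ref{th:main}, and Appendix \ref{AppB} proves Theorem \ref{th:SMD}.

\section{Description of the oligopoly game and of its equilibrium equations}\label{s:game}

Subscripts $t,x,u,\dots$ denote partial derivatives, and $\av{a}=N^{-1}\sum_i a_i$ is the average over firms. A smooth function of positive variables, and possibly of time or other real variables, is called \emph{tame} if it is bounded together with all its derivatives once the positive variables are replaced by their logarithms.

There are $N\ge2$ firms, and firm $i$ extracts at rate $u^i>0$. Put
\[
Q=\av{u},\qquad Q^{-i}=Q-u^i/N .
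\]
We measure the common stock per firm, so that it follows $\dot y=-Q$ from $y(t)=x>0$. The payoff of firm $i$ is
\begin{equation}\label{payoff}
\int_t^T e^{-r_i(s-t)}L^i(u^i,Q^{-i})\,ds+e^{-r_i(T-t)}NB^i(y(T)).
\end{equation}
The functions $L^i(u,Q)$ and $B^i$ are smooth, with $L^i_u>0$, $L^i_{uu}<0$ and $B^i_x>0$, and $r_i\ge0$. There are \emph{no externalities} if $L^i=U_i(u^i)$ for all $i$. For a given game, the factor $N$ in \eqref{payoff} is only a normalization: it makes $B^i_x$ the value of one physical unit of the resource.

A MPNE is a profile of positive $\mathcal C^1$ rules $u^i(t,x)$ from which no firm gains by deviating, at any $(t,x)\in[0,T]\times(0,\infty)$. A deviation is any positive integrable extraction path that keeps the stock positive. We write $NV^i$ for the value function of firm $i$.

\begin{definition}
A profile is \emph{regular} if each $\log(u^i/x)$ is bounded, together with its first derivatives in $(t,\log x)$. A \emph{regular MPNE} is a regular profile that is a MPNE with $\mathcal C^2$ value functions.
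\end{definition}

As in \cite{RZ98} and \cite{RZ}, we work with equations for the strategies. Let $\phi^i=-\log L^i_u(u^i,Q^{-i})$ and $\nu_i=1-L^i_Q/(NL^i_u)$.

\begin{lemma}\label{l:system}
A regular profile is a regular MPNE if and only if, for every $i$,
\begin{equation}\label{system}
\phi^i_t-Q\phi^i_x=-r_i-\nu_iQ^{-i}_x,\qquad \phi^i(T,x)=-\log B^i_x(x).
\end{equation}
\end{lemma}

\begin{proof}
The Hamilton--Jacobi--Bellman equation of firm $i$ says that
\begin{equation}\label{HJB}
V^i_t-r_iV^i+N^{-1}L^i-Q\,e^{-\phi^i}=0,\qquad V^i(T,\cdot)=B^i,
\end{equation}
and that $V^i_x=e^{-\phi^i}$. Differentiating in $x$ gives \eqref{system}.

Conversely, assume \eqref{system} and define $V^i$ by \eqref{HJB}. Then $V^i_x$ and $e^{-\phi^i}$ solve the same linear equation in $t$ with the same terminal value, so they are equal. Hence $V^i$ is $\mathcal C^2$, and $u^i$ maximizes the Hamiltonian because $L^i$ is concave in $u$. Integrating the derivative of $e^{-r_is}V^i(s,y(s))$ along a deviation shows that it pays at most $NV^i$, with equality along the profile.
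\end{proof}

The next assumption says that elasticities are bounded and that the firms have comparable sizes. Define
\[
\alpha_i=-\frac{uL^i_{uu}}{L^i_u},\qquad \beta_i=-\frac{QL^i_{uQ}}{L^i_u},\qquad \eta_i=\frac{QL^i_Q}{uL^i_u}.
\]

\begin{assumption}\label{A}
The functions $\alpha_i$, $\beta_i$, $\eta_i$ and $\log\big(B^i_x(x)/L^i_u(x,x)\big)$ are tame. The functions $\alpha_i$ and $\alpha_i+\beta_i$ have positive lower bounds, and the $r_i$ are bounded. All these bounds are independent of $i$ and $N$.
\end{assumption}

The condition on $B^i_x$ keeps extraction per firm of the order of the stock per firm. Unless stated otherwise, $C$ denotes constants that depend only on $T$ and on the bounds in Assumption \ref{A}.

\section{Construction of the fictitious monopoly}\label{s:monopoly}

We first motivate the construction. Let $W(t,x)$ be the stock left at time $T$ when play starts at $(t,x)$. If the term $L^i/N$ is dropped from \eqref{HJB}, then $V^i=e^{-r_i(T-t)}B^i(W)$, and the shadow price of firm $i$ is $e^{-r_i(T-t)}B^i_x(W)W_x$. The factor $W_x$ is the part of a unit saved today that the rivals will leave in the ground. It is absent from the open loop conditions, it does not tend to one as $N$ grows, and it is the same for all firms. So the $N$ unknown value functions reduce to one unknown function.

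Accordingly, for $m,J>0$, which stand for $W$ and $1/W_x$, consider the static equations
\begin{equation}\label{static}
L^i_u(c^i,G)=e^{-r_i(T-t)}\,\frac{B^i_x(m)}{J}\quad(i=1,\dots,N),\qquad G=\av{c}.
\end{equation}

\begin{lemma}\label{l:static}
Under Assumption \ref{A}, \eqref{static} has a unique solution $c^i(t,m,J)$, $G(t,m,J)$. For $J$ in a compact subset of $(0,\infty)$, the functions $\log(c^i/m)$ are tame, uniformly in $i$ and $N$. For all $J$,
\[
C^{-1}G\le JG_J\le CG,\qquad |G_m|\le CG/m .
\]
If every $B^i$ is concave, then $G_m\ge0$.
\end{lemma}

\begin{proof}
Given $G$, the $i$th equation determines $c^i$, since $\alpha_i$ has a positive lower bound. The derivative of $\log(c^i/G)$ with respect to $\log G$ is $-(\alpha_i+\beta_i)/\alpha_i\le -C^{-1}$. Hence $\av{c/G}=1$ has exactly one root.

At $G=m$ the numbers $\log(c^i/G)$ are bounded when $\log J$ is. So $\log(G/m)$ and $\log(c^i/m)$ are bounded at the root. Writing $e^{-\phi^i}$ for the right side of the $i$th equation, we have
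\[
\alpha_i\,d\log c^i+\beta_i\,d\log G=d\phi^i,\qquad
\Big\langle \frac{c\,(\alpha+\beta)}{\alpha}\Big\rangle\, d\log G=\Big\langle\frac{c}{\alpha}\,d\phi\Big\rangle .
\]
These identities give the inequalities, because $mB^i_{xx}/B^i_x$ is tame. Differentiating them repeatedly gives the remaining bounds.
\end{proof}

The inverse $X(t,\cdot)$ of $W(t,\cdot)$ should then solve the \emph{aggregate equation}
\begin{equation}\label{aggregate}
X_t+G(t,m,X_m)=0,\qquad X(T,m)=m .
\end{equation}
Call a solution \emph{regular} if $\log X_m$ is tame on $[0,T]\times(0,\infty)$ and $X(t,0+)=0$. From now on $W(t,\cdot)$ denotes the inverse of a regular solution. Then $\log(W/x)$ and $\log W_x$ are tame, and we put
\begin{equation}\label{limitrule}
\bar u^i(t,x)=c^i(t,W,1/W_x),\qquad \bar Q(t,x)=G(t,W,1/W_x)=\av{\bar u}.
\end{equation}

Equation \eqref{aggregate} is a scalar Hamilton--Jacobi equation, and we now attach a control problem to it. Let $\theta(t,w,u)$ solve $G(t,w,\theta)=u$, and set
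\begin{equation}\label{fl}
f(t,w,u)=-u+\theta\,G_J(t,w,\theta),\qquad \ell(t,w,u)=-G_J(t,w,\theta).
\end{equation}

\begin{definition}
A plan of the \emph{fictitious monopoly} from $(t,x)$ consists of a positive measurable control $u$ and positive absolutely continuous functions $y$ and $w$ on $[t,T]$ such that
\[
\dot y=f(s,w,u),\quad y(t)=x,\qquad w(s)=y(T)+\int_s^T\ell\big(s',w(s'),u(s')\big)\,ds' .
\]
The monopoly maximizes its recursive utility $w(t)$.
\end{definition}

The functions $f$ and $\ell$ come from the static equations \eqref{static} alone, so no equilibrium has to be known in advance.

\begin{assumption}\label{B}
Every $B^i$ is concave and $G$ is concave in $J$. In addition, either all $r_i$ are zero or $G$ is convex in $m$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions \ref{A} and \ref{B} hold, with any horizon $T$.
\begin{enumerate}
\item[(i)] The aggregate equation has a regular solution. The fictitious monopoly has value function $W$, and $\bar Q$ is an optimal feedback rule. The optimal plan is unique if $G$ is strictly concave in $J$.
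\item[(ii)] There are $N_0$ and $C$, depending only on $T$ and on the bounds in Assumption \ref{A}, such that for $N\ge N_0$ the oligopoly has a regular MPNE with
\begin{equation}\label{rate}
\Big|\frac{u^i}{\bar u^i}-1\Big|\le\frac CN\quad(i=1,\dots,N),\qquad \Big|\frac{Q}{\bar Q}-1\Big|\le\frac CN
\end{equation}
on $[0,T]\times(0,\infty)$. No other regular MPNE has the same rules at time $T$. Without externalities it is the only regular MPNE.
\end{enumerate}
\end{theorem}

\begin{proof}
The regular solution is given by Proposition \ref{p:global}, and (ii) by Proposition \ref{p:stability}, both in Appendix \ref{AppA}.

It remains to solve the monopoly. Take any plan, and write $J=X_m(s,w)$ and $\theta=\theta(s,w,u)$. Omitting the arguments $(s,w)$, concavity gives
\[
\frac{d}{ds}\big(y-X(s,w)\big)=G(J)-G(\theta)-(J-\theta)G_J(\theta)\le0 .
\]
The function $y-X(s,w)$ vanishes at $T$. Hence $x\ge X(t,w(t))$, that is, $w(t)\le W(t,x)$.

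For equality, solve $\dot w=G_J(s,w,X_m(s,w))$ with $w(t)=W(t,x)$. The solution exists up to $T$ because $0<G_J\le Cw$. With $y=X(s,w)$ and $u=\bar Q(s,y)$ we obtain a plan with $\theta=J$. Under strict concavity, equality forces $\theta=J$ almost everywhere, so this plan is the only optimal one.
\end{proof}

For identical firms, \eqref{fl} gives $f=-u+u/(\alpha+\beta)$. This is the limit, per firm, of the fictitious dynamics in \cite{RZ}. If moreover $r=0$, the change of variable $w\mapsto B(w)$ removes $w$ from the flow utility, and the objective becomes additive. Without discounting, therefore, the recursion is due entirely to the asymmetry.

\section{Applications}\label{s:applications}

\subsection{Preferences without externalities}
Here $c^i$ is the inverse of the increasing function $1/U_i'$, evaluated at a positive multiple of $J$. So $G$ is concave in $J$ whenever every $1/U_i'$ is convex.

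For $U_i'(u)=u^{-\alpha_i}$, with terminal rules $\varphi_i=(B^i_x)^{-1/\alpha_i}$,
\[
G(t,m,J)=\frac1N\sum_i e^{r_i(T-t)/\alpha_i}\,\varphi_i(m)\,J^{1/\alpha_i}.
\]
Theorem \ref{th:main} applies if the $\alpha_i\ge1$ and the $r_i$ are bounded, the $\log(\varphi_i/x)$ are uniformly tame, and the $\varphi_i$ are increasing, and also convex when some $r_i>0$. The Competition Index of \cite{RZ}, which is $(u+f)/u$, becomes the average of the $1/\alpha_i$ weighted by extraction shares.

With logarithmic utilities the aggregate equation is linear, and it always has a regular solution. Proposition \ref{p:stability} then gives part (ii) under Assumption \ref{A} alone, even for nonconcave bequests and unequal discount rates.

Concavity in $J$ cannot be dropped. If $\alpha_i=\alpha<1$, $r_i=0$ and $\varphi_i(x)=x$, then \eqref{system} is solved by $u^i=k(t)x$, where
\[
-\dot k=\Big(\frac{1-1/N}{\alpha}-1\Big)k^2,\qquad k(T)=1.
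\]
For $T>\alpha/(1-\alpha)$ and large $N$, this solution blows up inside the horizon.

\subsection{Multiplicative externalities}
Let $L^i=(1-\alpha_i)^{-1}u^{1-\alpha_i}Q^{-\beta_i}$, with $\beta_i<0$ and $\alpha_i+\beta_i\ge1$. For suitable positive $K_i(t,m)$, the set $\{(J,Q):Q\le G\}$ is described by
\[
Q\le\frac1N\sum_iK_i\,J^{1/\alpha_i}Q^{-\beta_i/\alpha_i}.
\]
The right side is concave in $(J,Q)$, so the set is convex and $G$ is concave in $J$. Thus the theorem covers firms that keep up with the average to different degrees.

\subsection{Solution by quadratures without discounting}
Along the optimal plan, $\dot w=G_J$ and $\dot J=-G_m$. If all $r_i$ vanish, $G$ does not depend on $t$, so the control $u=G(w,J)$ is constant. Let $m=w(t)$ and $m_T=w(T)$. Since $\theta_u=1/G_J$ and $\dot y=-u+\theta\dot w$, we get
\[
u=G(m_T,1),\qquad T-t=\int_m^{m_T}\theta_u(w,u)\,dw,\qquad x=m_T+(T-t)u-\int_m^{m_T}\theta(w,u)\,dw .
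\]
These formulas give $\bar Q(t,x)=u$ in parametric form, for all utilities and bequests covered by Theorem \ref{th:main}.

\section{The extraction rules that an oligopoly can produce}\label{s:SMD}

In a symmetric oligopoly, $Q$ satisfies an equation of the form $Q_t+f(Q)Q_x=h(Q)$; see \cite{RZ}. This is a strong restriction on a function of two variables. With asymmetric firms and concave value functions, only two inequalities remain.

\begin{theorem}\label{th:SMD}
Let $Q^*$ be a positive function on $[0,T]\times(0,\infty)$ with $\log(Q^*/x)$ tame. The following are equivalent.
\begin{enumerate}
\item[(a)] $Q^*_x\ge0$ and $Q^*_t-Q^*Q^*_x\le0$.
\item[(b)] For every $\varepsilon>0$, some oligopoly without externalities has a regular MPNE whose value functions are concave in $x$ and for which $|Q/Q^*-1|\le\varepsilon$ everywhere.
\item[(c)] Statement (b) holds with firms that have the same utility and the same discount rate.
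\end{enumerate}
If (a) holds, the common discount rate in (c) can be any prescribed $r\ge0$, provided that concavity of the value functions is not required.
\end{theorem}

The proof is in Appendix \ref{AppB}. We cut $Q^*$ into thin layers and assign each layer to a group of firms. Their bequest is chosen so that they start to supply the layer where $Q^*$ reaches it. The number of firms depends on $\varepsilon$, and their utility need not satisfy Assumption \ref{B}.

\section{Exact reduction with a fixed number of firms}\label{s:exact}

Suppose that there are no externalities and no discounting. Let $E_i=-U_i'/U_i''$ be the risk tolerance of firm $i$. The equations in \eqref{system} become
\begin{equation}\label{selfish}
u^i_t-Qu^i_x+\frac{E_i(u^i)}N\sum_{j\ne i}u^j_x=0 .
\end{equation}
The rule of an undiscounted monopoly in \cite{RZ} obeys $u_t+fu_x=0$. We ask only that some function of the profile obey such an equation. A \emph{monopoly index} on an open set of profiles is a smooth function $R(u)$, with $dR\neq0$, such that for some function $f(u)$ every local $\mathcal C^1$ solution of \eqref{selfish} in that set satisfies $\p_tR(u)+f(u)\,\p_xR(u)=0$.

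\begin{theorem}\label{th:exact}
Let $N\ge3$, and take a profile at which the numbers $E_i(u^i)$ are distinct. A monopoly index exists near that profile if and only if there are constants $a$ and $b$, common to all firms, such that near it
\begin{equation}\label{tolerance}
E_i'=a+bE_i,\qquad i=1,\dots,N .
\end{equation}
In that case there are $N$ indices with independent differentials.
\end{theorem}

\begin{proof}
The equation $\sum_iE_i/(\mu+E_i)=1$ has $N$ simple nonzero roots: one is positive, and one lies between each pair of consecutive numbers $-E_i$. Each root gives an eigenvalue $-Q+\mu/N$ of the matrix of \eqref{selfish}, with left eigenvector
\[
\omega=\sum_i\frac{du^i}{\mu+E_i}.
\]
The values of $u$ and $u_x$ at a point can be prescribed for a local solution. So $R$ is an index exactly when $dR$ is a nonzero multiple of one of these forms. By the Frobenius theorem, such an $R$ exists locally if and only if $\omega\wedge d\omega=0$. Now
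\[
d\omega=-d\mu\wedge\sum_i\frac{du^i}{(\mu+E_i)^2},\qquad
\Big(\sum_i\frac{E_i}{(\mu+E_i)^2}\Big)d\mu=\mu\sum_i\frac{E_i'\,du^i}{(\mu+E_i)^2}.
\]
Hence $\omega\wedge d\omega=0$ means that the vectors $(\mu+E_i)_i$, $(1)_i$ and $(E_i')_i$ are linearly dependent. This is \eqref{tolerance}, with $a$ and $b$ possibly depending on $u$. Any two firms determine $a$ and $b$. Since $N\ge3$, they depend on no $u^k$. The condition is the same for every root, which gives the last statement.
\end{proof}

Under \eqref{tolerance}, the function
\[
R=\sum_i\log|\mu+E_i|-(N-1)\log|\mu|-b\sum_iu^i
\]
has $dR=(a-b\mu)\,\omega$, so it is an index wherever $a\ne b\mu$. The case $b=0$ is that of HARA utilities with a common slope, familiar from the aggregation theory of \cite{Wilson}. For a common power utility, systems of this form are known in mathematical physics as reductions of Kupershmidt's chain; see \cite{Pavlov}.

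\section{Conclusion}\label{s:conclusion}

When many firms share a resource, they disagree about the value of the final stock, but they agree about how much of a unit saved today will survive. This reduces the game to one equation. Under our concavity conditions, that equation has a smooth solution for every horizon, yields an exact equilibrium of every large enough oligopoly, and belongs to a monopoly with recursive utility. Without knowledge of the primitives, total extraction reveals very little.

The threshold $N_0$ depends on the horizon and on the bounds on the data. We have not proved existence for small $N$, for an infinite horizon, or after the aggregate equation develops a kink.

\appendix

\section{Technical results}\label{AppA}

In the appendixes, functions are written in terms of $\tau=T-t$.

We use the standard theory of quasilinear hyperbolic systems on the line with a smooth positive definite symmetrizer; see \cite{Kato} and \cite[Chapter 2]{Majda}. Suppose that the coefficients, the symmetrizer and its inverse have bounded derivatives of all orders when the unknown lies in a compact subset of its domain. For constant initial data:
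\begin{itemize}
\item There is a local solution with bounded derivatives of all orders. It is unique among $\mathcal C^1$ solutions with bounded first derivatives.
\item The solution continues as long as it stays in a compact subset of the domain and its first derivative stays bounded. These bounds and those of the coefficients control the higher derivatives.
\item If the solution exists on $[0,T]$, and the coefficients are approximated uniformly with all derivatives, then the approximating solutions eventually exist on $[0,T]$ and converge in the same sense.
\end{itemize}

\subsection{The aggregate equation}

\begin{proposition}\label{p:global}
Under Assumptions \ref{A} and \ref{B}, equation \eqref{aggregate} has a regular solution, with bounds independent of $N$.
\end{proposition}

\begin{proof}
We solve
\begin{equation}\label{Jeq}
J_\tau=G_m+G_JJ_m,\qquad J(0,m)=1,
\end{equation}
and put $X=\int_0^mJ$. This gives a solution of \eqref{aggregate}, because $G\to0$ as $m\to0$. In the variable $\log m$, the coefficients of \eqref{Jeq} are tame for $J$ in compact sets. So it suffices to bound $\log J$ and $mJ_m$.

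Let a dot denote the derivative along the characteristics $\dot m=-G_J$. We have $\dot J=G_m\ge0$, so $J\ge1$. As $G$ is positive and concave in $J$, it follows that $G(\tau,m,J)\le JG(\tau,m,1)\le CmJ$. By Lemma \ref{l:static}, $\dot J\le CJ$. Thus $1\le J\le C$. Consequently $G_J/m$ lies between two positive constants, and $m$ changes by a bounded factor along each characteristic.

Suppose that all $r_i$ vanish, and let $h=J_\tau$. Differentiating \eqref{Jeq} in $\tau$ and using $J_m=(h-G_m)/G_J$, we get
\[
\dot h=\Big(G_{mJ}-\frac{G_{JJ}G_m}{G_J}\Big)h+\frac{G_{JJ}}{G_J}\,h^2 .
\]
Initially $h=G_m\in[0,C]$, so $h$ stays nonnegative. The first coefficient is bounded and the second is nonpositive. Hence $0\le h\le C$, and $|mJ_m|\le C$.

Suppose instead that $G$ is convex in $m$, and let $h=J_m$. Then
\[
\dot h=G_{mm}+2G_{mJ}h+G_{JJ}h^2,\qquad h=0\ \text{ at }\tau=0 .
\]
Since $G_{mm}\ge0$, we have $h\ge0$. Since $G_{JJ}\le0$, we have $\dot h\le C/m+Ch$. Hence $0\le mJ_m\le C$.
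\end{proof}

\subsection{From the aggregate equation to an exact equilibrium}

\begin{proposition}\label{p:stability}
Let Assumption \ref{A} hold, and let \eqref{aggregate} have a regular solution. Then Theorem \ref{th:main}(ii) holds, with constants that also depend on the bounds of that solution. Moreover, with $\bar\phi^i=r_i\tau-\log\big(B^i_x(W)W_x\big)$,
\begin{equation}\label{C1}
\big|x(\phi^i-\bar\phi^i)_x\big|\le CN^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: equations for the error.} Put
\[
\xi=\log x,\qquad \psi_i=\phi^i-\bar\phi^i,\qquad k_i=u^i/x,\qquad q=Q/x,\qquad \bar q=\bar Q/x .
\]
The extraction rates are recovered from $\psi$ through
\[
L^i_u\big(xk_i,\;x(q-k_i/N)\big)=e^{-\bar\phi^i-\psi_i},\qquad q=\av{k}.
\]
If $\psi=0$ and the term $k_i/N$ is omitted, these are the equations \eqref{static}, solved by $k_i=\bar u^i/x$. For large $N$, the implicit function theorem therefore gives $k_i=k_i(\tau,\xi,\psi_i,q)$ near $(\psi_i,q)=(0,\bar q)$, with uniform bounds.

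Let $d_i$, $e_i$ and $b_i$ be the partial derivatives of $k_i$ in $\xi$, $\psi_i$ and $q$. At $(0,\bar q)$, up to $O(1/N)$,
\[
e_i=k_i/\alpha_i,\qquad 1-\av{b}=\av{k(\alpha+\beta)/\alpha}/q .
\]
Both have positive lower bounds. So $q=\av{k}$ determines $q$ near $\bar q$ as a smooth function of $(\tau,\xi,\psi)$ for $\max_i|\psi_i|\le\epsilon_0$, with $\epsilon_0$ independent of $N$.

By \eqref{aggregate}, $W_\tau+\bar QW_x=0$. This and \eqref{system} give
\[
\bar\phi^i_\tau+\bar q\,\bar\phi^i_\xi=r_i+(1+\p_\xi)\bar q,\qquad
\phi^i_\tau+q\,\phi^i_\xi=r_i+\nu_i(1+\p_\xi)(q-k_i/N).
\]
We subtract, using $\p_\xi q=\av{e\,\p_\xi\psi+d}/(1-\av{b})$. The result is
\begin{equation}\label{error}
\p_\tau\psi_i+v_i\,\p_\xi\psi_i-a_i\av{e\,\p_\xi\psi}=F_i,\qquad \psi_i(0,\cdot)=0,
\end{equation}
where
\begin{gather*}
v_i=q+\frac{\nu_ie_i}N,\qquad a_i=\frac{\nu_i(1-b_i/N)}{1-\av{b}},\\
F_i=(\bar q-q)\bar\phi^i_\xi+\nu_i\Big(q-\frac{k_i+d_i}N\Big)+a_i\av{d}-\bar q-\bar q_\xi .
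\end{gather*}
Since $\eta_i$ is tame, $\nu_i=1+O(1/N)$. Hence the numbers $\sigma_i=e_i/a_i$ lie between two positive constants. Multiplying the $i$th equation by $\sigma_i$ makes the system symmetric.

Two properties hold uniformly in $N$. First, at $\psi=0$ we have $q=\bar q+O(1/N)$ with all derivatives in $(\tau,\xi)$. So there $F_i$ and its derivatives in $\xi$ are $O(1/N)$. Second, each of $v_i,a_i,e_i,\sigma_i,F_i$ depends on $\psi$ only through $\psi_i$, $q$ and averages. By the chain rule and $dq=\av{e\,d\psi}/(1-\av{b})$, its $n$th differential in $\psi$, for $n\ge1$, applied to vectors $h^1,\dots,h^n$ is at most
\[
C_n\big(|h^1_i|+\av{|h^1|}\big)\prod_{l=2}^n\max_j|h^l_j|
\]
in absolute value. The same holds for its derivatives in $(\tau,\xi)$.

\emph{Step 2: an energy estimate.} Consider the smooth solution of \eqref{error} for as long as
\begin{equation}\label{boot}
\sup_{i,\xi}|\psi_i|\le\epsilon_0/2,\qquad \sup_{i,\xi}|\p_\xi\psi_i|\le1 .
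\end{equation}
Then the $\p_\tau\psi_i$ are bounded, and so are the first total derivatives of all coefficients.

Let $S_i=\sum_{l=0}^2|\p_\xi^l\psi_i|$, and let $h=\p_\xi^l\psi$ with $l\le2$. Differentiate \eqref{error} $l$ times. Apart from the leading terms, each resulting term contains no third derivative and at most one second derivative of $\psi$. The two properties above and \eqref{boot} give
\[
\big|\p_\tau h_i+v_i\,\p_\xi h_i-a_i\av{e\,\p_\xi h}\big|\le C\big(S_i+\av{S}+1/N\big).
\]
Multiplying by $2\sigma_ih_i$ and averaging, we obtain
\[
\p_\tau\av{\sigma h^2}+\p_\xi\big(\av{\sigma vh^2}-\av{eh}^2\big)\le C\big(\av{S^2}+N^{-2}\big).
\]
Sum over $l$ and integrate against $1/\cosh(\xi-\xi_0)$, a weight that dominates its own derivative. Gronwall's inequality gives, for every $\xi_0$,
\[
\int_\R\frac{\av{S^2}}{\cosh(\xi-\xi_0)}\,d\xi\le CN^{-2}.
\]
The Sobolev inequality on $[\xi_0,\xi_0+1]$, applied to each firm and averaged, yields
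\begin{equation}\label{mean}
\av{\psi^2+(\p_\xi\psi)^2}\le CN^{-2}\quad\text{everywhere.}
\end{equation}
One term of this average is at most $N$ times the average. Hence $|\psi_i|+|\p_\xi\psi_i|\le CN^{-1/2}$ for every $i$. For large $N$ this strictly improves \eqref{boot}. So the solution exists on $[0,T]$ and satisfies \eqref{C1}. By Lemma \ref{l:system} it defines a regular MPNE.

\emph{Step 3: rate and uniqueness.} By \eqref{error} and \eqref{mean},
\[
|\p_\tau\psi_i+v_i\,\p_\xi\psi_i|\le C(|\psi_i|+1/N).
\]
Integrating along the curves $\dot\xi=v_i$ gives $|\psi_i|\le C/N$, and \eqref{rate} follows.

Suppose that another regular MPNE agrees with this one for $\tau\le\tau_0$, where $\tau_0\ge0$. For a short time after $\tau_0$ it stays in the neighborhood used in Step 1. There it solves \eqref{error}, so the two equilibria still agree. Hence equal rules at time $T$ imply equal equilibria. Without externalities, those rules are fixed by $U_i'(u^i)=B^i_x$.
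\end{proof}

\section{Oligopolies with a prescribed extraction rule}\label{AppB}

We prove Theorem \ref{th:SMD}. Clearly (c) implies (b).

To see that (b) implies (a), note that $U_i'(u^i)=V^i_x$, so concavity of $V^i$ gives $u^i_x\ge0$. By \eqref{system},
\[
u^i_t-Qu^i_x=-E_i(u^i)\,(r_i+Q^{-i}_x)\le0 .
\]
Averaging gives $Q_x\ge0$ and $Q_t-(Q^2/2)_x\le0$. Both inequalities pass to locally uniform limits in the sense of distributions.

Assume now (a). We construct the oligopoly in four steps.

\emph{Step 1: an aggregate equation for $Q^*$.} Let $X(\tau,m)$ solve $X_\tau=Q^*(T-\tau,X)$ with $X(0,m)=m$. Condition (a) says that $X_{\tau m}\ge0$ and $X_{\tau\tau}\ge0$. Add to $X$ a small positive multiple of $m(e^\tau-1)$. This changes $\log Q^*$ by a uniformly small amount and makes both inequalities strict.

With $\xi=\log m$, we may thus assume that
\[
\lambda=\log X_\tau,\qquad j=\log X_m
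\]
have $\lambda_\tau$, $\lambda_\xi$ and $j_\tau$ bounded below by a positive constant. The functions $\lambda-\xi$ and $j$ are tame.

Extend $\lambda$ and $j$, with these properties, to a slightly larger interval of $\tau$. Choose a smooth map $\vartheta$ from $\R$ into that interval, with $0\le\vartheta'\le1$, equal to the identity on $[0,T]$ and constant near $\pm\infty$. Replace $\lambda$ by $\lambda(\vartheta(\tau),\xi)+\tau-\vartheta(\tau)$, and do the same with $j$. The three positive lower bounds now hold on $\R^2$, and $\lambda-\xi-\tau$ and $j-\tau$ are tame there.

Fix $r\ge0$. Define $\Gamma$ and $\zeta$ on $\R^2$ by
\[
\Gamma\big(\xi,\;r\tau+j(\tau,\xi)\big)=e^{\lambda(\tau,\xi)},\qquad \Gamma\big(\xi,\zeta(\xi,s)\big)=e^{s}.
\]
The function $\Gamma$ is strictly increasing in its second argument, and $\zeta-(r+1)(s-\xi)$ is tame. By construction,
\begin{equation}\label{target}
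X_\tau=\Gamma(\log m,\;r\tau+\log X_m)\qquad\text{for }0\le\tau\le T .
\end{equation}
Implicit differentiation gives $-\zeta_\xi=(r+j_\tau)\lambda_\xi/\lambda_\tau-j_\xi$. Hence, if $r$ is large,
\begin{equation}\label{steep}
-\zeta_\xi\ge1+\sup|j_\xi| .
\end{equation}
We use \eqref{steep} only to obtain concavity.

\emph{Step 2: the bequests.} Let $Z=2+\sup\{|r\tau+j|:0\le\tau\le T,\ \xi\in\R\}$. Choose $\Lambda$ so large that $\zeta>Z$ when $s-\xi\ge\Lambda/4$, and $\zeta<-Z$ when $\xi-s\ge\Lambda/4$. Then choose
\[
P>2\sup\{|\zeta(\xi,s)|:|\xi-s|\le\Lambda\}.
\]
Let $\chi$ be a smooth function that equals one on $[-\Lambda/4,\Lambda/4]$, vanishes outside $[-3\Lambda/4,3\Lambda/4]$, is monotone on each half line, and has translates by $\Lambda\mathbb Z$ that sum to one.

For a type $\kappa\in[1,e^\Lambda]$, put $s_n=\log\kappa+n\Lambda$, $\zeta_n=\zeta(\xi,s_n)$ and
\[
A(\xi,\kappa)=\sum_{n\in\mathbb Z}\chi(\xi-s_n)\,(nP-\zeta_n).
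\]
The function $A-P\xi/\Lambda$ is tame. We claim that, for $|z|\le Z$ and every $n$,
\begin{equation}\label{threshold}
z+A(\xi,\kappa)>nP\quad\Longleftrightarrow\quad z>\zeta_n\quad\Longleftrightarrow\quad\Gamma(\xi,z)>\kappa e^{n\Lambda}.
\end{equation}
The second equivalence follows from the definition of $\zeta$. For the first there are two cases.

If $|\xi-s_k|\le\Lambda/4$ for some $k$, then $z+A=kP+z-\zeta_k$ with $|z-\zeta_k|<P$. The two statements coincide for $n=k$. Both are true for $n<k$, and both are false for $n>k$.

Otherwise $s_k+\Lambda/4<\xi<s_{k+1}-\Lambda/4$ for some $k$. Then $z+A$ is a convex combination of $kP+z-\zeta_k$ and $(k+1)P+z-\zeta_{k+1}$, which both lie in $(kP,(k+1)P)$. So both statements hold exactly when $n\le k$. This proves the claim.

In the second case the derivatives of $\chi$ contribute $\chi'(\xi-s_{k+1})(P+\zeta_k-\zeta_{k+1})\ge0$ to $A_\xi$. Therefore \eqref{steep} implies
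\begin{equation}\label{Asteep}
A_\xi\ge1+\sup|j_\xi| .
\end{equation}

\emph{Step 3: the utility.} Consider the step function
\[
g_0(\phi)=(e^\Lambda-1)\sum_{n:\,nP<\phi}e^{n\Lambda}.
\]
The intervals $[e^{n\Lambda},e^{(n+1)\Lambda})$ partition $(0,\infty)$. So \eqref{threshold} gives, for $|z|\le Z$,
\begin{equation}\label{layers}
\frac1{e^\Lambda-1}\int_1^{e^\Lambda}g_0\big(z+A(\xi,\kappa)\big)\,d\kappa
=\sum_n\int_1^{e^\Lambda}e^{n\Lambda}\,\mathbf 1_{\{\kappa e^{n\Lambda}<\Gamma(\xi,z)\}}\,d\kappa=\Gamma(\xi,z).
\end{equation}

Let $\rho_\delta\ge0$ be a mollifier supported in $[-\delta,\delta]$, with $\delta<1$, and set
\[
g=\rho_\delta*g_0+\delta e^{\Lambda\phi/P}.
\]
This function is smooth, $g'>0$, and $g(\phi+P)=e^\Lambda g(\phi)$. Let $\Gamma_\delta$ be the left side of \eqref{layers} with $g$ in place of $g_0$. For $|z|\le Z-1$, it is the mollification of $\Gamma$ in $z$, plus $\delta e^\xi$ times a fixed tame function. Hence $e^{-\xi}(\Gamma_\delta-\Gamma)\to0$ there as $\delta\to0$, uniformly with all derivatives.

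Give every firm the discount rate $r$, and define its utility and bequest by
\[
U'(g(\phi))=e^{-\phi},\qquad B^i_x(x)=e^{-A(\log x,\kappa_i)},\qquad \kappa_i=1+\frac iN(e^\Lambda-1).
\]
The elasticity $\alpha=g/g'$ is a positive periodic function of $\log u$. Also $\log(B^i_x/U')=g^{-1}(x)-A(\log x,\kappa_i)$ is tame, because $g^{-1}(e^\xi)-P\xi/\Lambda$ is periodic. So, for fixed $\delta$, Assumption \ref{A} holds uniformly in $N$. For this oligopoly,
\[
G=\frac1N\sum_ig\big(z+A(\xi,\kappa_i)\big),\qquad z=r\tau+\log J .
\]
This is a Riemann sum for $\Gamma_\delta$. Hence $e^{-\xi}(G-\Gamma_\delta)\to0$ as $N\to\infty$, uniformly with all derivatives for $|z|\le Z-1$.

\emph{Step 4: the equilibrium.} By \eqref{target}, the scalar equation \eqref{Jeq} built from $\Gamma$ has the solution $X_m$, along which $|z|\le Z-2$. We apply continuous dependence on the coefficients twice. First fix $\delta$ small, and then let $N$ be large. The aggregate equation of our oligopoly then has a regular solution $X^N$, with bounds independent of $N$. The function $\log X^N_m$ and its first derivatives in $(\tau,\xi)$ are as close to those of $j$ as we wish. It follows that $\bar Q/Q^*$ is uniformly close to one.

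With $\delta$ fixed, Proposition \ref{p:stability} gives a regular MPNE for all large $N$, with $Q/\bar Q\to1$ uniformly. This proves the last statement of the theorem.

Finally, take $r$ large enough for \eqref{steep}. As a function of $(\tau,m)$,
\[
\bar\phi^i=r\tau+\log X^N_m+A(\xi,\kappa_i).
\]
By \eqref{Asteep}, its derivative in $\xi$ is at least $1/2$. So $x\bar\phi^i_x$ has a positive lower bound independent of $i$ and $N$. By \eqref{C1}, $\phi^i_x>0$ for large $N$. Then $V^i_x=e^{-\phi^i}$ is decreasing in $x$, which proves (c). \qed

\end{document}
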